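# Omnipresence of Spurious Local Minima for Activation Functions without an Affine Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Kowalczyk proved that networks whose activation functions contain an affine segment have spurious local minima for every nonaffine target. We show that, for generic sampling in dimension $d\ge 2$, the segment is not needed. Our results cover tanh, the logistic function, erf, softplus, SiLU, Mish, and GELU, at every depth and for all widths above a constant between two and five. For almost every sequence of random inputs and simultaneously for all nonconstant continuous targets, the training problem on the first $n$ inputs eventually has at least $cn^d$ spurious local minima with pairwise different predictions. For a residual set of sampling densities, every nonconstant target gives rise to infinitely many. The labels are free of noise and may be affine or realizable. An example shows that some restriction on the sampling is necessary.

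## 1. Introduction

Whether a training problem has spurious (i.e., not globally optimal) local minima is a basic question in the analysis of neural networks. For activation functions that are affine on an interval, it is well understood. Yun, Sra, and Jadbabaie [16] showed that shallow networks of leaky ReLU type have such minima whenever the data cannot be fit by an affine function. He, Wang, and Tao [7] extended this to deep networks. Christof and Kowalczyk [4, Theorems 3.1, 3.2] proved it for all continuous nonpolynomial activations with an affine segment, all hidden widths of at least two, and general losses on finite or infinite training sets. Hierarchies of local minima for shallow ReLU-type networks are constructed in [9], and special targets with infinitely many locally optimal realizations in [8].

For analytic activations, the results we know of concern specially chosen data. Examples appear in [1, 12, 14, 16]. Ding, Li, and Sun [6] showed that, for generic inputs, there exist labels with spurious minima, and they obtained a set of labels of positive measure for shallow sigmoid networks with $d=1$. Christof [3] proved an alternative between nonuniqueness and spurious minima or basins for an open cone of labels. None of this decides what happens for a prescribed target.

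This paper establishes the "every target" conclusion of [4] for the standard analytic activations under generic sampling. In this setting, the conclusion also becomes stronger in two ways. Affine targets are no longer exceptional unless they are constant. Moreover, the continuum of minima in [4] represents a single function, whereas we obtain $cn^d$ different functions on $n$ samples and infinitely many in the continuous case.

The difficulty is different from that in [4]. There, an open set of parameters realizes only affine functions, so local minimality is immediate. Here no such set exists. We instead compress the nonlinear behavior of the network into a slab of thickness about $1/n$. The many samples outside the slab fix the asymptotics of the network, and a bounded number of samples inside it have to fix everything else. The labels of these few samples are nearly equal, so we must prove that a network is infinitesimally determined by a single level set (Theorem 4.2).

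Several ideas have precedents. Day [5] observed that small clusters of data create local maxima of Gaussian mixture likelihoods, and saturation is used to create local minima in [1]. Independence arguments based on tails are classical in identifiability theory [13]. The passage from analytic functions to polynomials by rescaling is as in [2]. Our proof of spuriousness follows [4]. Polynomially many minima caused by sampling were recently found, in expectation and by a different mechanism, for nonsmooth phase retrieval [15].

Section 2 fixes the setting, Section 3 states the main results, and Section 4 proves them. Section 5 treats descent methods and the limits of the results.

## 2. Notation and standing assumptions

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open, and connected, and let $K$ be its closure. We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. The probability measures with a Lebesgue density on $\Omega$ form a complete metric space $\mathcal D$ under the $L^1$-distance of densities. We fix a metric $\operatorname{dist}$ for weak convergence of probability measures on $K$. The letters $c,C$ denote positive constants that may change.

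As in [4], a network with $L\ge1$ hidden layers of widths $w_1,\dots,w_L$ is
$$\psi(\alpha,x)=A_{L+1}\,\sigma_L\big(A_L\cdots\sigma_1(A_1x+b_1)\cdots+b_L\big)+b_{L+1}\in\mathbb R .$$
The parameter $\alpha=\{(A_i,b_i)\}$ ranges over a Euclidean space $D$. For a probability measure $\mu$ on $K$ and a target $y_T\in C(K)$, we study
$$\text{Minimize}\quad \mathcal L_\mu(\psi(\alpha,\cdot))\quad\text{w.r.t. }\alpha\in D,\qquad \mathcal L_\mu(f):=\int_K\ell(f-y_T)\,d\mu. \tag{$P_\mu$}$$

A real analytic function $\sigma\colon\mathbb R\to\mathbb R$ is *sigmoidal* if $\sigma'>0$ and $|\sigma(u)-1_{u\ge0}|\le Ce^{-c|u|}$. It is a *ramp* if $|\sigma(u)-\max(u,0)|\le Ce^{-c|u|}$. We use two tail conditions.

**(A)** For $u\ll0$, we have $\sigma(u)=\Theta(u,e^{q(u)})$. Here $q$ is a polynomial with $q(u)\sim-\kappa|u|^r$ as $u\to-\infty$, where $\kappa>0$ and $r\ge1$. The function $\Theta(u,E)=\sum_{j\ge1}\Theta_j(u)E^j$ is a polynomial in $u$ with coefficients analytic near $E=0$, and $\Theta_1\Theta_2\not\equiv0$.

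**(B)** There are $\kappa>0$ and $r\ge1$ such that $\log|P_1\sigma+P_2\sigma'|(u)\sim-\kappa|u|^r$ as $u\to-\infty$ for all polynomials $(P_1,P_2)\ne(0,0)$.

**Assumption 2.1.**

i) The function $\ell\in C^1(\mathbb R)$ is strictly convex, $\ell(0)=\ell'(0)=0$, and $\ell'$ grows at most polynomially.

ii) Either all $\sigma_i$ are sigmoidal (*case I*), or all are ramps and $L\ge2$ (*case II*), or $\sigma_1$ is a ramp and $L=1$ (*case III*). The function $\sigma_L$ satisfies (A) or (B).

iii) All $w_i\ge2$. If (A) holds or case III applies, then $w_L\ge4$. If both do, then $w_L\ge5$.

Replacing an activation $\sigma$ by $a\sigma+b$ with $a\neq0$ only reparameterizes $D$. We therefore identify tanh with $(1+\tanh)/2$ and, after also rescaling the argument, erf with the standard normal distribution function $G$.

## 3. Main results for activation functions without an affine segment

We state one theorem for finite training sets and one for continuous sampling.

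**Theorem 3.1 (random training sets).** *Let $\mu\in\mathcal D$ have a density that is bounded above and below by positive constants on $\Omega$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and put $\mu_n=\frac1n\sum_{k\le n}\delta_{X_k}$. Then the following holds almost surely.*

*For every network and loss satisfying Assumption 2.1 and every nonconstant $y_T\in C(K)$, there are $c,\varepsilon>0$ such that, for all sufficiently large $n$, the problem $(P_{\mu_n})$ has at least $cn^d$ local minima $\alpha$ with the following properties:*

i) *the vectors $(\psi(\alpha,X_k))_{k\le n}$ are pairwise different;*

ii) *their loss values exceed the infimum by at least $\varepsilon$.*

**Theorem 3.2 (generic sampling densities).** *There is a dense $G_\delta$-set $\mathcal D_0\subset\mathcal D$ with the following property. For every $\mu\in\mathcal D_0$, every network and loss satisfying Assumption 2.1, and every nonconstant $y_T\in C(K)$, there is $\varepsilon>0$ such that $(P_\mu)$ has infinitely many local minima whose realizations in $C(K)$ are pairwise different and whose loss values exceed the infimum by at least $\varepsilon$.*

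The exceptional sets do not depend on the target, the network, or the loss. Constant targets have to be excluded from the uniform gap we construct, because our minima approach a best piecewise constant or piecewise affine fit, and this fit is exact for such targets. The losses $\ell(t)=|t|^p$, $1<p<\infty$, are admissible. The next lemma verifies the assumptions on the activations.

**Lemma 3.3.** *The logistic function and tanh are sigmoidal and satisfy (A). Softplus, SiLU, and Mish are ramps and satisfy (A). The function $G$ is sigmoidal, the GELU $uG(u)$ is a ramp, and both satisfy (B).*

*Proof.* Only the tail conditions need comment. Take $q(u)=u$, or $q(u)=2u$ for tanh. Then $\Theta=E/(1+E)$ for the two sigmoids. For the three ramps, $\Theta$ equals
$$\log(1+E),\qquad \frac{uE}{1+E},\qquad \frac{u(2E+E^2)}{2+2E+E^2}=uE-\tfrac u2E^2+\dots$$
In each case $\Theta_1\Theta_2\not\equiv0$.

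As $u\to-\infty$, the Mills ratio $G/G'$ has the asymptotic series $\sum_{j\ge0}(-1)^j(2j-1)!!\,|u|^{-2j-1}$. This series diverges, so it is not the expansion of a rational function. Hence $P_1G/G'+P_2$ is asymptotic to a nonzero multiple of a power of $u$ whenever $(P_1,P_2)\neq(0,0)$. This gives (B) for $G$. For $\sigma=uG$, use $P_1\sigma+P_2\sigma'=(uP_1+P_2)G+uP_2G'$. ∎

In particular, for erf networks and for GELU networks with $L\ge2$, our width condition is exactly that of [4, Theorem 3.1].

## 4. Rigidity of level sets and proofs of the main results

Write $\sigma=\sigma_L$ and $w=w_L$. Fix $\lambda_1,\dots,\lambda_w>0$ such that the numbers $\omega_k=\lambda_k^r$ lie in $(1,2)$ and are linearly independent over $\mathbb Q$. Split $\{1,\dots,w\}$ into nonempty sets $I_1,I_2$, with $|I_2|\ge3$ under (A) and $|I_1|,|I_2|\ge2$ in case III. Let $\mathcal A$ be the set of functions $H(t,s)$ that are polynomials in $s$ with coefficients analytic near $t=0$.

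**Lemma 4.1.** *Let $u_k=\lambda_ks+\gamma_k$ with $\gamma_k\in\mathbb R$.*

i) *If constants $c_k$ and polynomials $P_k$ satisfy $c_0+\sum_k[c_k\sigma(u_k)+P_k(s)\sigma'(u_k)]=0$ for $s\ll0$, then they all vanish.*

ii) *Let $S(s)=\sum_{k\in I_2}v_k\sigma(u_k)$ with all $v_k\ne0$. Suppose that $H,B_k\in\mathcal A$ and $c_k\in\mathbb R$ satisfy*
$$H(S(s),s)+\sum_{k\in I_2}\big[c_k\sigma(u_k)+B_k(S(s),s)\sigma'(u_k)\big]=0\qquad\text{for } s\ll0. \tag{4.1}$$
*Then all $B_k=0$, and there is $\hat c\in\mathbb R$ with $c_k=\hat cv_k$ and $H(t,s)=-\hat ct$.*

*Proof.* Say that $f$ has *order* $\omega$ if $-\log|f(s)|/(\kappa|s|^r)\to\omega$ as $s\to-\infty$. Define "order at least $\omega$" with the lower limit. If one term of a finite sum has strictly smaller order than all others, then the sum has that order and is not zero.

*Assume (B).* In i), a nontrivial $k$-th bracket has order $\omega_k$, and a nonzero $c_0$ has order $0$. These orders are distinct, which proves i).

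In (4.1), the polynomial $H(0,s)$ has order at least $1$ and therefore vanishes. Write $H=t\tilde H$ and $H_k=c_k+v_k\tilde H$. Then
$$\sum_{k\in I_2}\big[H_k(S,s)\sigma(u_k)+B_k(S,s)\sigma'(u_k)\big]=0.$$
Suppose that the $H_k,B_k$ do not all vanish. Since $S$ has finite order, $S(s)\ne0$ for $s\ll0$, so we may divide them by their highest common power of $t$. Replacing the argument $S$ by $0$ then changes the sum by a function of order at least $2$. The resulting sum has a nontrivial bracket and hence has order less than $2$, a contradiction. Thus $H_k=B_k=0$, which is the claim.

*Assume (A).* Then $\sigma'(u)=\tilde\Theta(u,e^{q(u)})$, where $\tilde\Theta$ has the coefficients $\tilde\Theta_j=\Theta_j'+jq'\Theta_j$. The polynomial
$$\Delta=\Theta_1\tilde\Theta_2-\Theta_2\tilde\Theta_1=q'\Theta_1\Theta_2+\Theta_1\Theta_2'-\Theta_1'\Theta_2$$
is nonzero, because the first term on the right has the largest degree. In a nontrivial bracket in i), the coefficients of $e^{q(u_k)}$ and $e^{2q(u_k)}$ therefore cannot both vanish identically. The bracket has order $\omega_k$ or $2\omega_k$. All these orders are distinct and positive, so i) follows.

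For ii), replace each $e^{q(u_k)}$ on the left of (4.1) by an independent variable $E_k$, and call the result $\Upsilon(s,E)$. For some $C$ and all $s\ll0$, it is holomorphic and bounded by $|s|^C$ on the polydisc $|E_k|\le|s|^{-C}$. Its Taylor coefficients $\Upsilon_{\mathbf j}(s)$ at $E=0$ are polynomials in $s$.

At $E_k=e^{q(u_k)}$, a nonzero Taylor term has order $\sum_kj_k\omega_k$, and these orders are pairwise different. By Cauchy's estimates, the terms of total degree greater than $N$ sum to a function of order at least $N$. Hence (4.1) forces $\Upsilon\equiv0$.

Fix $s\ll0$. The functions $t_k=\Theta(u_k,E_k)$ are local coordinates near $E=0$. In them, $\tilde\Theta(u_k,E_k)=f_k(t_k)$ with $f_k''(0)=2\Delta(u_k)/\Theta_1(u_k)^3\ne0$. With $t=\sum v_kt_k$, we have
$$H(t,s)+\sum_{k\in I_2}\big[c_kt_k+B_k(t,s)f_k(t_k)\big]=0$$
identically near $0$. The operators $\partial_{kl}=v_k^{-1}\partial_{t_k}-v_l^{-1}\partial_{t_l}$ annihilate $t$. Applying $\partial_{kj}\partial_{kl}$ with distinct $j,k,l\in I_2$ gives $B_k(t,s)f_k''(t_k)=0$, so $B_k=0$. Applying $\partial_{kl}$ alone then gives $c_k/v_k=c_l/v_l$, and the formula for $H$ follows. ∎

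We next show that suitable shallow networks are infinitesimally determined by one level set, even if their preactivations may be perturbed by polynomials.

**Theorem 4.2 (rigidity of level sets).** *Let $l_1,l_2$ be linearly independent linear forms on $\mathbb R^d$ with $l_1(e_1)\ne0$. Put $u_k(\xi)=\lambda_kl_j(\xi)+\gamma_k$ for $k\in I_j$, let all $v_k\ne0$, and write*
$$F=\sum_kv_k\sigma(u_k)=F_1(l_1)+F_2(l_2),\qquad F_j(t)=\sum_{k\in I_j}v_k\sigma(\lambda_kt+\gamma_k).$$
*Suppose that $F_1(t_0)=\tau\neq0$ and $F_1'(t_0)\ne0$ for some $t_0$. Then, for each $N$, there are finitely many points $\xi_i$ such that $F(\xi_i)=\tau$, $\nabla F(\xi_i)\ne0$, the $\xi_i'$ affinely span $\mathbb R^{d-1}$, and the system*
$$\sum_k\big[c_k\sigma(u_k(\xi_i))+P_k(\xi_i)\sigma'(u_k(\xi_i))\big]=0\qquad\text{for all } i \tag{4.2}$$
*has only the trivial solution in constants $c_k$ and polynomials $P_k$ of degree at most $N$.*

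*Proof.* Define the analytic function $\Xi$ near $0$ by $F_1(\Xi(t))=\tau-t$ and $\Xi(0)=t_0$. For large $C$, let
$$\Gamma=\{\xi:\ l_2(\xi)<-C,\ \ l_1(\xi)=\Xi(F_2(l_2(\xi)))\}.$$
On $\Gamma$ we have $F=\tau$. Since $F_2$ and $F_2'$ tend to $0$ at $-\infty$, we also have $\partial_{\xi_1}F\ne0$ there. Thus the projection $\xi\mapsto\xi'$ maps $\Gamma$ onto an open set.

Suppose that the sum in (4.2) vanishes on all of $\Gamma$. Complete $l_1$ and $s=l_2$ to linear coordinates and fix the other coordinates. We obtain (4.1) with $S=F_2$, with $B_k=P_k(\Xi(t),s)$, and with $H(t,s)$ equal to the sum over $I_1$ evaluated at $l_1=\Xi(t)$. Lemma 4.1 ii) gives $P_k=0$ and $c_k=\hat cv_k$ for $k\in I_2$. It also gives $H=\hat c\,(F_1(\Xi)-\tau)$, that is,
$$\hat c\tau+\sum_{k\in I_1}\big[(c_k-\hat cv_k)\sigma(u_k)+P_k(l_1,s)\sigma'(u_k)\big]=0 .$$
This holds for all $s$ and all $l_1$ near $t_0$, hence for all $l_1$ by analyticity. Lemma 4.1 i) and $\tau\ne0$ show that all coefficients vanish.

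Evaluation on $\Gamma$ is therefore injective on the finite-dimensional space of coefficients, and finitely many points of $\Gamma$ suffice. Adding further points yields the spanning property. ∎

We now fix a measure $\mu\in\mathcal D$ with support $K$ and a nonconstant target $y_T$. A *frame* is an affine coordinate system on $\mathbb R^d$ with rational coefficients. A change of frame only reparameterizes the first layer. In a frame, the behavior of the network away from the slab will be described by
$$\Phi(x)=\begin{cases}(1_{x_1<0},\,1_{x_1\ge0})&\text{in case I},\\ 1&\text{in case II},\\ (1_{x_1<0},\,1_{x_1\ge0},\,1_{x_1\ge0}\,x)&\text{in case III}.\end{cases}$$
If $\{x_1=0\}$ meets $\Omega$, the components of $\Phi$ are linearly independent in $L^1_\mu$. The function $\mathcal B_0(m)=\mathcal L_\mu(m\cdot\Phi)$ is then strictly convex and coercive, with a unique minimizer $\bar m$. The first component $\bar m_1$ is the best constant fit on $K\cap\{x_1<0\}$, or on $K$ in case II.

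Since $\Omega$ is connected, it contains two rational points at which $y_T$ differs. Since $d\ge2$, we can choose a frame in which both lie on $\{x_1=0\}$. One of the two values differs from $\bar m_1$. Moving the origin to that point does not change $\bar m_1$, and we obtain
$$0\in\Omega,\qquad \tau:=y_T(0)-\bar m_1\neq0 .$$
We keep this frame and choose $R_0$ with $|x|\le R_0$ on $K$. Let $m^0=\bar m$, except that in case III the coefficient of $1_{x_1\ge0}x_1$ is replaced by zero.

**Lemma 4.3.** *There is $\hat\alpha\in D$ with $\mathcal L_\mu(\psi(\hat\alpha,\cdot))<\mathcal B_0(\bar m)$.*

*Proof.* We use [4, Theorem 4.2]: for a network with continuous nonpolynomial activations and arbitrary depth and widths, and for a nonzero finite signed Borel measure $\zeta$ on $K$, the integrals $\int\psi(\alpha,\cdot)\,d\zeta$ are not bounded above.

Put $\bar f=\bar m\cdot\Phi$. The measure $\zeta=-\ell'(\bar f-y_T)\mu$ is nonzero because $\tau\neq0$. Hence some network $f$ of depth $L$ and width one has $\int f\,d\zeta>0$, and $\mathcal L_\mu(\bar f+tf)<\mathcal B_0(\bar m)$ for small $t>0$.

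The function $\bar f$ is a bounded almost-everywhere limit of networks built from the remaining neurons. In case I, use affine images of $\sigma_L\circ\dots\circ\sigma_1(jx_1)$ as $j\to\infty$. In case II, $\bar f$ is constant. In case III, write $\bar f=\bar m_1+1_{x_1\ge0}\,h$ with $h$ affine and use $\bar m_1+\sigma(jx_1+h(x))-\sigma(jx_1)$. Dominated convergence completes the proof. ∎

A *pattern* is a finite set $\mathcal P=\{p_1,\dots,p_J\}\subset\mathbb R^d$ such that $(0,p_i')\in\Omega$ for all $i$ and the $p_i'$ affinely span $\mathbb R^{d-1}$. The next lemma transfers Theorem 4.2 to the full network.

**Lemma 4.4.** *There are a pattern $\mathcal P$, a Euclidean open neighborhood $U$ of a point $(m^0,0)$, and functions $g_{m,\eta}(x)$, jointly continuous in $(m,\eta)\in U$ and $x\in\mathbb R^d$, such that:*

a) *There are an open set $V\subset D$ and a continuous surjection $\chi\colon V\to U$ with $\psi(\alpha,\cdot)=g_{\chi(\alpha)}$. For $L=1$, the map $\chi$ is a homeomorphism.*

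b) *$|g_{m,\eta}(x)-m\cdot\Phi(x)|\le Ce^{-c|x_1|}$ for $(m,\eta)\in U$ and $|x'|\le R_0$.*

c) *$g_{m^0,\eta}(p_i)=y_T(0,p_i')$ holds for all $i$ if and only if $\eta=0$.*

d) *$|y_T(0,p_i')-\bar m_1|>|\tau|/2$ for all $i$.*

*Proof.* Write $\psi=v_0+\sum_kv_k\sigma(z_k(\beta,x))$, where $\beta=\{(A_i,b_i)\}_{i\le L}$.

*Step 1: inner weights.* Let $t_1=x_1+x_2$. Let $t_2=x_1-x_2$ in cases I and III, and $t_2=x_2-x_1$ in case II. If $L=1$, put $h_j=t_j$.

If $L\ge2$, pass $t_1$ and $t_2$ through two disjoint, identical chains of neurons in layers $1,\dots,L-1$. Use weights one, and choose the biases so that each $\sigma_i'$ is positive at the preactivation belonging to $x=0$. The chains output $\varphi(t_j)$ with $\varphi'(0)>0$, and we put $h_j=(\varphi(t_j)-\varphi(0))/\varphi'(0)$. Unused first-layer neurons get the weight vector $e_1$. All other unused weights are zero.

For $k\in I_j$, set $z_k=\lambda_kh_j$ in cases I and III, and $z_k=-\lambda_k(h_j+h_1+h_2)$ in case II. This defines $\beta^0$. It satisfies $\nabla_xz_k(\beta^0,0)=\lambda_kl_j$ with forms $l_1,l_2$ as in Theorem 4.2. Uniformly for $\beta$ near $\beta^0$ and $|x'|\le R_0$, the following holds.

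- If $L=1$, every $z_k$ is affine with a positive $x_1$-coefficient.
- In case I with $L\ge2$, the first layer saturates. Thus $z_k(\beta,x)$ converges exponentially, as $x_1\to\pm\infty$, to limits $z_k^\pm(\beta)$. They are analytic in $\beta$, and $z_k^-(\beta)<z_k(\beta,0)<z_k^+(\beta)$.
- In case II, $z_k(\beta,x)\le C-c|x_1|$. Indeed, $z_k$ differs by a bounded amount from the bias-free ReLU network with the same weights. That network is Lipschitz, positively homogeneous, and negative at $\pm e_1$.

*Step 2: outer weights.* For $k\in I_1$, take $\gamma_k=0$ and nonzero $v_k^0$. Choose the $v_k^0$ positive in cases I and II, and with $\sum_{I_1}v^0_k\lambda_k=0$ in case III. By Lemma 4.1 i), $F_1$ is nonconstant. There is thus an interval of nonzero factors by which we can multiply these $v_k^0$ so that $F_1$ attains $\tau$ with nonzero derivative. Fix such a factor and choose nonzero $v_k^0$ and numbers $\gamma_k$, $k\in I_2$, subject to
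$$\text{I: }\ \sum_{k=1}^wv_k^0=\bar m_2-\bar m_1,\qquad\quad\text{III: }\ \sum_{k\in I_2}v_k^0\lambda_k=0,\quad \sum_{k=1}^wv_k^0\gamma_k=\bar m_2-\bar m_1 .$$
If $|I_2|=1$ in case I, this requires avoiding one value of the factor. Case II has no constraint.

*Step 3: redundant parameters.* Let $\rho$ be the maximal rank, over all $\beta$, of the linear map $\dot\beta\mapsto\partial_\beta z(\beta,\cdot)\dot\beta$ into the analytic functions $\mathbb R^d\to\mathbb R^w$. At one $\beta$ of rank $\rho$, choose $N\ge1$ such that no nonzero function in the image has a vanishing Taylor polynomial of degree $N$ at $0$.

Let $\operatorname{Tay}(\beta)$ be this Taylor polynomial of $z(\beta,\cdot)$. The map $\operatorname{Tay}$ is analytic and has maximal rank $\rho$, so it has rank $\rho$ on a dense open set. Near any point $\beta^*$ of that set, the constant rank theorem gives coordinates $(\beta^1,\beta^2)$ in which $\operatorname{Tay}$ is independent of $\beta^2$ and $\partial_{\beta^1}\operatorname{Tay}$ is injective. The kernel of $\partial_\beta z$ is contained in that of $\partial_\beta\operatorname{Tay}$ and has codimension at most $\rho$. The two kernels are therefore equal, and $z$ itself is independent of $\beta^2$.

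Apply Theorem 4.2 with this $N$. Since $\nabla F(\xi_i)\ne0$, its conclusions persist under small changes of the linear parts of the $u_k$, with slightly moved points. Choosing $\beta^*$ close to $\beta^0$, we may thus assume that they hold for
$$u_k(\xi)=\nabla_xz_k(\beta^*,0)\cdot\xi+\gamma_k,\qquad F=\sum_kv_k^0\sigma(u_k).$$
For $L=1$, we take $\beta^*=\beta^0$, and there is no variable $\beta^2$.

*Step 4: interpolation.* For $M\ge1$ and $\theta=(v_0,v,\beta^1)$, define
$$g^M_\theta(x)=v_0+\sum_kv_k\,\sigma\big(M(z_k(\beta,x)-z_k(\beta^*,0))+\gamma_k\big).\tag{4.3}$$
This is the network $\psi$ after an invertible affine change of $(A_L,b_L)$. By Step 1, for fixed $M$ it satisfies the estimate in b), locally uniformly in $\theta$, with an analytic coefficient vector $m=m^M(\theta)$:

- In case I with $L=1$, we have $m^M=(v_0,\,v_0+\sum v_k)$.
- In case I with $L\ge2$, the two components arise from (4.3) by replacing $z_k(\beta,x)$ with $z_k^-(\beta)$ and $z_k^+(\beta)$.
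- In case II, we have $m^M=v_0$.
- In case III, $m^M$ consists of $v_0$ and the coefficients of the affine function obtained by deleting $\sigma$ in (4.3).

For large $M$, there are $\theta_M\to(\bar m_1,v^0,\beta^{*1})$ such that $m^M(\theta_M)=m^0$ and $m^M$ is a submersion at $\theta_M$. In case I, keep $\beta=\beta^*$ and solve for $(v_0,v_1)$. This is an affine system that converges to the invertible one for $L=1$. In case II, take $\theta_M=(\bar m_1,v^0,\beta^{*1})$. In case III, Step 2 gives the first two components of $m^0$ and slope zero. The required slope is produced by changing the gradient of $z_1$ by $O(1/M)$, and varying $v_0$ and $z_1$ shows that $m^M$ is a submersion.

Locally uniformly in $\xi$, we now have
$$g^M_{\theta_M}(\xi/M)-y_T(0,\xi'/M)\to F(\xi)-\tau .$$
The limit changes sign at each $\xi_i$. Hence there are $\xi_i^M\to\xi_i$ such that the points $p_i=\xi_i^M/M$ satisfy $g^M_{\theta_M}(p_i)=y_T(0,p_i')$. For large $M$, they form a pattern satisfying d).

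*Step 5: injectivity.* We claim that, for large $M$, the map
$$\theta\mapsto\big(m^M(\theta),(g_\theta^M(p_i))_i\big)\tag{4.4}$$
has an injective derivative at $\theta_M$. Otherwise, along a sequence $M\to\infty$, there are nonzero kernel vectors $(\dot v_0,\dot v,\dot\beta^1)$. Let $\dot z=\partial_{\beta^1}z\,\dot\beta^1$. This derivative may be taken at $\beta^*$, since $z$ is linear in $\beta$ in case III. Let $P^M$ be the Taylor polynomial of degree $N$ of $\xi\mapsto M\dot z(\xi/M)$, and normalize
$$|\dot v_0|+|\dot v|+\|P^M\|=1 .$$
Injectivity of $\partial_{\beta^1}\operatorname{Tay}$ gives $|\dot\beta^1|\le CM^{N-1}$. Consequently, on bounded sets,
$$|M\dot z(\xi/M)-P^M(\xi)|\le CM^{-N}|\dot\beta^1|\le C/M .$$

The variation of $m_1^M$ vanishes. This gives $\dot v_0=0$, except in case I with $L\ge2$. In that case, $\sigma$ and $\sigma'$ are evaluated at arguments below $-cM$, and the tail condition gives $|\dot v_0|\le CM^Ne^{-cM}\to0$.

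A subsequence of $(\dot v,P^M)$ therefore converges to a nonzero limit $(\dot v^\infty,P)$. Passing to the limit in the variations of $g^M_\theta(p_i)$ shows that $c_k=\dot v_k^\infty$ and the polynomials $v_k^0P_k$ solve (4.2). This is a contradiction.

Fix a large $M$. Complete $m=m^M(\theta)$ to local coordinates $(m,\eta)$ in which $\theta_M=(m^0,0)$, and put $g_{m,\eta}=g^M_\theta$. Local injectivity of (4.4) gives c), and forgetting $\beta^2$ gives a). ∎

We now specify when a measure contains a compressed copy of a pattern $\mathcal P$. Let $\delta\in(0,1)$ be so small that the $\delta$-balls around the $p_i$ are disjoint. For $\pi=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ and $\Lambda\ge1$, put
$$s(x)=\Lambda(x_1-a\cdot x'-b),\qquad \iota(x)=(s(x),x'),$$
$$Z_i=\{x\in K:|\iota(x)-p_i|<\delta\},\qquad Z=\textstyle\bigcup_iZ_i .$$
A probability measure $\nu$ on $K$ *exhibits $\mathcal P$ with accuracy $\delta$ at $(\pi,\Lambda)$* if $|\pi|<\delta$, $\Lambda>1/\delta$, and
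$$|\Lambda\nu(Z_i)-1|<\delta\ \text{ for all } i,\qquad \Lambda\int_{K\setminus Z}(1+|s|)^{-2}\,d\nu<\delta. \tag{4.5}$$

**Lemma 4.5.** *Let $\mathcal P$ be as in Lemma 4.4. There are $\delta_0,\varepsilon,R>0$ with the following property. Suppose that $\operatorname{dist}(\nu,\mu)<\delta_0$ and that $\nu$ exhibits $\mathcal P$ with accuracy $\delta\le\delta_0$ at $(\pi,\Lambda)$. Then $(P_\nu)$ has a local minimum $\alpha$ whose loss exceeds the infimum by at least $\varepsilon$ and which satisfies*
$$|\psi(\alpha,\cdot)-\bar m_1|>\tfrac{|\tau|}2\ \text{ on } Z,\qquad |\psi(\alpha,\cdot)-\bar m_1|<\tfrac{|\tau|}4\ \text{ on } K\cap\{s\le-R\}. \tag{4.6}$$

*Proof.* Put $\Pi(m,\eta)=\sum_i\ell(g_{m,\eta}(p_i)-y_T(0,p_i'))\ge0$. Choose first $r_2$ and then $r_1<|\tau|/8$ small, and let
$$Q=\{|m-m^0|\le r_1,\ |\eta|\le r_2\}\subset U.$$
By Lemma 4.4 c) and d), we can arrange that $|g_{m,\eta}(p_i)-\bar m_1|>|\tau|/2$ on $Q$ and that, for some $\varepsilon_1>0$,
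$$\Pi(m,\eta)\ge\Pi(m,0)+\varepsilon_1\qquad\text{on } Q\cap\{|\eta|=r_2\}. \tag{4.7}$$
By continuity and b), all functions $g_{m,\eta}\circ\iota$ with $(m,\eta)\in Q$ satisfy (4.6) if $\delta_0$ is small and $R$ is large.

Below, $o(1)$ denotes terms that tend to zero as $\delta_0\to0$, uniformly on $Q$ and in all admissible $\nu,\delta,\pi,\Lambda$. Define the convex function
$$\mathcal B(m)=\int_{K\setminus Z}\ell\big(m\cdot\Phi(x_1-a\cdot x'-b,x')-y_T(x)\big)\,d\nu .$$
Let $T$ be the identity in cases I and II. In case III, let $T$ multiply the coefficient of $1_{x_1\ge0}x_1$ by $\Lambda$. Then $|Tm|\ge|m|$ and $T^{-1}\bar m=m^0+o(1)$.

By b) and the polynomial growth of $\ell'$, replacing $g_{m,\eta}\circ\iota$ with $m\cdot\Phi\circ\iota$ changes the loss integrand by at most $C(1+|s|)^{-2}$. On $Z_i$, we have $\iota(x)=p_i+o(1)$ and $x=(0,p_i')+o(1)$. Thus (4.5) gives
$$\mathcal E(m,\eta):=\Lambda\,\mathcal L_\nu(g_{m,\eta}\circ\iota)=\Lambda\,\mathcal B(Tm)+\Pi(m,\eta)+o(1). \tag{4.8}$$

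As $\delta_0\to0$, we have $\nu\to\mu$ weakly, $\pi\to0$, and $\nu(Z)\to0$. Since $\mu(\{x_1=0\})=0$, it follows that $\mathcal B\to\mathcal B_0$ uniformly on bounded sets. Hence there is $\varepsilon_2>0$ such that, for small $\delta_0$,
$$\mathcal B(m)\ge\mathcal B(\bar m)+\varepsilon_2\qquad\text{whenever } |m-\bar m|\ge r_1/2. \tag{4.9}$$
Indeed, this holds on the sphere by uniform convergence and outside it by convexity.

For small $\delta_0$, the minimum of $\mathcal E$ over $Q$ is not attained on $\partial Q$. If $|\eta|=r_2$, then $\mathcal E(m,\eta)>\mathcal E(m,0)$ by (4.7) and (4.8). If $|m-m^0|=r_1$, then $|Tm-\bar m|\ge|m-T^{-1}\bar m|\ge r_1/2$, and so
$$\mathcal E(m,\eta)-\mathcal E(T^{-1}\bar m,0)\ge\Lambda\varepsilon_2-\max_Q\Pi-o(1)>0 .$$
Composition with $\iota$ acts on $D$ as a linear automorphism. By a), an interior minimizer of $\mathcal E$ therefore yields a local minimum of $(P_\nu)$.

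Finally, (4.8) and (4.9) imply $\mathcal E/\Lambda\ge\mathcal B_0(\bar m)-o(1)$ on all of $Q$. On the other hand, $\mathcal L_\nu(\psi(\hat\alpha,\cdot))=\mathcal L_\mu(\psi(\hat\alpha,\cdot))+o(1)$. Lemma 4.3 now provides $\varepsilon$. ∎

It remains to show that patterns are exhibited often.

**Lemma 4.6.** *In the situation of Theorem 3.1, fix any frame, pattern $\mathcal P$, and accuracy $\delta$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, the measure $\mu_n$ exhibits $\mathcal P$ with accuracy $\delta$ at $(\pi,n)$ for at least $cn^d$ points $\pi\in n^{-1}\mathbb Z^d$.*

*Proof.* Take $\Lambda=n$. Choose $\delta_1\le\delta$ such that $\iota^{-1}$ maps the $\delta_1$-balls around the $p_i$ into $\Omega$ whenever $|\pi|<\delta_1$ and $n$ is large. The number of grid points with $|\pi|<\delta_1$ is of order $n^d$. For each of them and all $t\ge1$, the density bounds give
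$$\mu(Z_i)\ge\frac cn,\qquad \mu(|s|\le t)\le\frac{Ct}n,\qquad \int_{|s|>t}(1+|s|)^{-2}d\mu\le\frac C{nt}.$$
Let $W_\pi=\sum_{k\le n,\,X_k\notin Z}(1+|s(X_k)|)^{-2}$. Put $Y_\pi=\max(0,1-W_\pi/\delta)$ if every $Z_i$ contains exactly one sample, and $Y_\pi=0$ otherwise. Then $Y_\pi\le1$, and $Y_\pi>0$ implies (4.5).

Fix $t$ so large that $Z\subset\{|s|\le t\}$ and $2C/t\le\delta/2$. Consider the event that each $Z_i$ contains one sample and all other samples satisfy $|s|>t$. Its probability is at least
$$n(n-1)\cdots(n-J+1)\,(c/n)^J\,(1-Ct/n)^n,$$
which is bounded away from zero. Conditionally on this event, $\mathbb EW_\pi\le2C/t\le\delta/2$ for large $n$. Hence $Y=\sum_\pi Y_\pi$ satisfies $\mathbb EY\ge cn^d$.

Moving one sample from $x$ to $\tilde x$ changes $Y_\pi$ by at most
$$C\big[(1+|s(x)|)^{-2}+(1+|s(\tilde x)|)^{-2}\big].$$
For fixed $a$, the number $s(x)$ runs through a translate of $\mathbb Z$ as $b$ runs through $n^{-1}\mathbb Z$. Thus $Y$ changes by at most $\Delta_n=Cn^{d-1}$. McDiarmid's bounded differences inequality [10] then states that $\mathbb P(Y\le\mathbb EY-u)\le\exp(-2u^2/(n\Delta_n^2))$. Take $u=\mathbb EY/2$. ∎

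Only countably many patterns are needed. Given $\mathcal P$ and $\delta$, choose a sufficiently small rational $\tilde\delta$ and a rational pattern $\tilde{\mathcal P}$ with $|\tilde p_i-p_i|<\tilde\delta$. Suppose that $\nu$ exhibits $\tilde{\mathcal P}$ with accuracy $\tilde\delta$. Then $\tilde Z_i\subset Z_i$ and $\Lambda\nu(Z_i\setminus\tilde Z_i)\le C\tilde\delta$. So $\nu$ also exhibits $\mathcal P$ with accuracy $\delta$ at the same $(\pi,\Lambda)$.

*Proof of Theorem 3.1.* By this reduction and the Borel–Cantelli lemma, almost surely the count in Lemma 4.6 holds eventually for every frame, pattern, and accuracy. Also, $\mu_n\to\mu$ weakly almost surely. Fix such a sample sequence, and then a network, a loss, and a target.

Let $\mathcal P$ be given by Lemma 4.4. By the spanning property, there is $c_0>0$ with $\max_i|a\cdot p_i'+b|\ge c_0|(a,b)|$ for all $(a,b)$. Take $\delta\le\min(\delta_0,c_0/2)$. For large $n$, Lemma 4.5 assigns a local minimum satisfying ii) to each of at least $cn^d$ grid points.

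Suppose that the minima assigned to $\pi$ and $\tilde\pi$ agree on all samples. Mark the objects belonging to $\tilde\pi$ with a tilde, and put
$$h(x')=\tilde s(x)-s(x)=n\big((a-\tilde a)\cdot x'+b-\tilde b\big).$$
By (4.6), the sample in $Z_i$ satisfies $\tilde s>-R$, so $h>-C$ there. Likewise, the sample in $\tilde Z_i$ satisfies $s>-R$, so $h<C$ there. Both samples have $|x'-p_i'|<\delta$. Therefore
$$c_0\,n|\pi-\tilde\pi|\le\max_i|h(p_i')|\le C+\delta\,n|\pi-\tilde\pi| .$$
Thus $n|\pi-\tilde\pi|\le2C/c_0$. Each prediction vector arises from a bounded number of grid points, which gives i) after decreasing $c$. ∎

*Proof of Theorem 3.2.* Fix a frame, a rational pattern, and a rational accuracy. Let $O$ be the set of $\nu\in\mathcal D$ that exhibit the pattern with this accuracy at $(0,\Lambda)$ for some $\Lambda$. It is open, because the inequalities in (4.5) are strict.

To see that $O$ is dense, note that measures $\nu_0\in\mathcal D$ vanishing on some slab $\{|x_1|<t\}$ are dense. For such a $\nu_0$ and large $\Lambda$, let $\nu_i$ be the uniform distribution on $Z_i\cap\Omega$, and put
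$$\nu=(1-J/\Lambda)\,\nu_0+\Lambda^{-1}\sum_{i=1}^J\nu_i .$$
Then $\Lambda\nu(Z_i)=1$, and the second expression in (4.5) is at most $1/(\Lambda t^2)$. So $\nu\in O$ for large $\Lambda$, and $\nu\to\nu_0$ in $\mathcal D$.

For each rational ball in $\Omega$, the measures giving it positive mass also form a dense open set. Let $\mathcal D_0$ be the intersection of all these countably many sets. It is dense by Baire's theorem.

Let $\mu\in\mathcal D_0$. It has support $K$, and Lemma 4.5 applies with $\nu=\mu$, $\pi=0$, and arbitrarily small $\delta$. By (4.6), the resulting realization differs by more than $|\tau|/4$ between the points $\iota^{-1}(p_1)$ and $\iota^{-1}(-R,p_1')$. These points lie in $\Omega$ for small $\delta$, and their distance tends to zero with $\delta$. The family of realizations is thus not equicontinuous, so it is infinite. ∎

## 5. Further consequences and the role of the sampling

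For shallow networks, the minima constructed above trap descent methods.

**Corollary 5.1.** *Let $L=1$. Each minimum constructed for Theorems 3.1 and 3.2 has a neighborhood with the following property. Along every continuous path that starts in it and has nonincreasing loss, the loss stays at least $\varepsilon$ above the infimum.*

*Proof.* By Lemma 4.4 a), the set $Q$ in the proof of Lemma 4.5 corresponds to a compact neighborhood of the minimum in $D$. Near the minimum, the loss is smaller than its least value on $\partial Q$, so the path cannot leave $Q$. The lower bound on the loss was proved on all of $Q$. ∎

In [4], the training set is arbitrary. This cannot be retained without an affine segment.

**Proposition 5.2.** *Consider a tanh network with $L=1$ and any width, the squared loss, and the uniform measure on $\{-e_1,0,e_1\}$. If $y_T(-e_1)\ne y_T(e_1)$, then every local minimum is global.*

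*Proof.* Suppose that a local minimum has a nonzero residual vector $\varrho\in\mathbb R^3$. Let $u_k\in\mathbb R^3$ be the preactivation vector of neuron $k$ and $v_k$ its output weight. Stationarity gives $\varrho\perp\mathbf 1$ and $\varrho\perp\tanh u_k$. A nonconstant preactivation vector $u$ has three distinct entries, so $\mathbf 1$, $\tanh u$, and $\tanh'u=1-\tanh^2u$ form a basis of $\mathbb R^3$.

If $v_k=0$, small changes of the inner parameters of neuron $k$ produce further local minima with the same residual. Then $\varrho\perp\tanh u$ for all nearby preactivation vectors $u$. Differentiating in the bias at a nonconstant $u$ gives $\varrho=0$, a contradiction.

So all $v_k\ne0$, and $\varrho$ is orthogonal to $\tanh'u_k$ and to $x_1\tanh'u_k$. The first relation forces every $u_k$ to be constant. The network is then constant on the data, and the second relation gives $y_T(-e_1)=y_T(e_1)$, a contradiction. ∎

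**Remark 5.3.**

- Our theorems do not contain those of [4], which also allow $d=1$, arbitrary training sets, and losses that are not integrals. We do not know whether Theorem 3.1 holds for $d=1$, whether the conclusion of Theorem 3.2 holds for the uniform density, or whether $w_L\ge2$ always suffices.
- In Theorem 3.1, the architecture is fixed while $n$ grows, and the proof gives no explicit threshold for $n$. It makes no claim about overparameterized networks.
- The minima in Theorem 3.1 have first-layer weights of order $n$. They are therefore compatible with the convergence of empirical to population landscapes on bounded parameter sets [11].
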